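# Patient-Specific Biological Noise Identifies Cancer Progression Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Progression networks describe how genomic events cause one another, with biological noise standing for the causes that the model leaves out. They normally give every patient the same noise level. If the level differs between patients, it becomes a hidden common cause of all events, and both conditional independence and the ordering of events by frequency fail. We prove that this variation makes the network identifiable. Under explicit nondegeneracy conditions, the distribution of one genotype per patient determines every edge, every edge direction, and the effect of every intervention. The tables may encode any Boolean logic, transitive edges are allowed, and neither faithfulness nor temporal priority is assumed. When noise is the product of an unknown gene factor and an unknown patient factor, four passenger genes suffice for a network of any size, and a large sparse network needs none. For networks of bounded degree, we also allow each gene's noise to be an unknown Lipschitz function of a hidden patient state. Under fixed margins, we then recover the exact graph on $n$ events in polynomial time from $O(\log n)$ patients.

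## 1. Introduction

Most cancer genomic data are cross-sectional. Each tumor is sequenced once, and the order in which its alterations caused one another must be inferred from a cohort. Bayesian networks are a natural language for this task, but their distributions generally determine the graph only up to Markov equivalence.

Korsunsky, Ramazzotti, Caravagna and Mishra [12] addressed this gap for networks with *biological noise*, in which an event can occur without its canonical causes. Their algorithm, Polaris, needs no knowledge of the noise level. Its convergence theorem excludes transitive edges and requires an event with a single parent to be less frequent than that parent. Their model also averages the unmodeled causes into a noise level common to all patients. In reality, background mutation rates differ between tumors by orders of magnitude [14], and this variation accounts for much of the observed co-occurrence of alterations [3].

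In this paper, every patient has an unobserved noise vector, drawn from an unknown distribution. Our first result, Theorem 1, shows that the genotype distribution then determines the whole causal model. It is exact, and its conclusion holds for explicitly described tables as well as for generic ones. To our knowledge, earlier results for binary networks with an unobserved confounder of all variables either assume the graph, use experiments, or stop at Markov equivalence.

Our second result, Theorem 2, removes every algebraic assumption linking the noise of different genes. It gives an algorithm, Sextant, whose sample size has the optimal order in $n$.

Section 2 describes the model and Section 3 reviews existing methods. Section 4 develops a test for causal direction and states the identification theorem. Section 5 presents the algorithm, and Section 6 shows that the main hypotheses cannot be dropped. Complete proofs are in the supplementary material.

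## 2. Model Descriptions

2.1. **Bayesian networks.** Let $G$ be a directed acyclic graph (DAG) on a set $V$ of $n$ events. We identify a genotype $X\in\{0,1\}^V$ with the set of events present in it, and write $B+v$ and $B-v$ for adding and removing an event.

The parents of $v$ form the set $Pa(v)$. A *sink* has no children, and a *passenger* has neither parents nor children. A set is *ancestral* if it contains the parents of its members. The *moral graph* joins two events when they are adjacent in $G$ or share a child. The neighbors of $v$ in the moral graph form its Markov blanket $Mb(v)$.

2.2. **Progression networks with patient-specific noise.**

**Definition 1** (Heterogeneous progression network)**.** *A heterogeneous progression network (HPN) consists of a DAG $G$, tables $q_v:2^V\to(0,1]$, and a random vector $\epsilon\in(0,1)^V$. The table $q_v$ depends on each parent of $v$ and on no other event. Write $s_v=1-\epsilon_v$. Given $\epsilon$, the genotype follows the Bayesian network*
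$$\mathcal P(X_v=0\mid X_{Pa(v)},\epsilon)=q_v(X)\,s_v .$$

Thus the canonical causes of $v$ fail with probability $q_v(X)$, and unmodeled causes independently produce $v$ with probability $\epsilon_v$. Each patient has a fresh copy of $\epsilon$, and we observe only $X$. An *intervention* fixes some events and deletes their factors from the network. Its distribution is obtained by averaging over $\epsilon$. The restriction of an HPN to an ancestral set is again an HPN.

For a logical gate, set $q_v=1$ where the gate is false and $q_v=1-\theta_v$ where it is true. This gives the conjunctive, disjunctive and exclusive monotonic progression networks (MPNs) of [6, 12]. More generally, every strictly positive binary Bayesian network is an HPN with a small constant $\epsilon$.

## 3. State of the Art and Insufficiency of Current Methods

3.1. **Suppes's conditions are not sufficient.** Polaris rests on probability raising and temporal priority [18], the latter read from frequencies. Suppose $\epsilon_v=\lambda_vT$, where $\lambda_v>0$ is a gene factor and $T$ is a nonconstant patient factor. Take two passengers with $q_u=q_v=1$ and $\lambda_u>\lambda_v$. Their covariance is $\lambda_u\lambda_v\operatorname{Var}T>0$, and $u$ is more frequent than $v$. Both conditions therefore hold for an edge that does not exist.

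3.2. **Mixture methods stop at Markov equivalence.** The closest results concern finite mixtures of binary networks. Gordon et al. [8] identify the mixture when the graph is known. Mazaheri et al. [15] recover a sparse graph up to Markov equivalence, for generic parameters and a known number of classes. Their classes may have unrelated tables, which we do not allow. In return, we allow a continuum of patients and recover all directions. Hyttinen et al. [11] identify confounded noisy-OR models from experiments.

3.3. **Other uses of heterogeneity need different data.** Variation between environments is known to reveal direction when the environments are labeled [4, 17], or when several observations share one [10]. Unobserved variation has been used in structural equation models with continuous measurements [13, 19, 20]. We have one binary vector per patient and no labels.

For continuous-time progression models, Gotovos et al. [9] show that many independent background events act as a clock for the observation time. We use this idea in Section 5, without assuming that any events are independent of the rest.

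## 4. Developing a Test for Causal Direction

4.1. **Risk ratios at a sink are the same for all patients.** Let $p(B)=\mathcal P(X=B\mid\epsilon)$. For a *context* $B\subseteq V-v$, define the odds
$$O_v(B)=p(B+v)/p(B).$$
These are random variables, because they depend on the patient. If $v$ is a sink, then $1+O_v(B)=1/(q_v(B)s_v)$, so the noise cancels when two contexts are compared. The same invariance underlies Cheng's causal power [5].

**Definition 2** (Rigidity)**.** *A context $B$ is* regular *for $v$ if $(1+O_v(B))/(1+O_v(\emptyset))$ is almost surely constant. An HPN is* rigid *if, in each ancestral subnetwork, every event with a child has an irregular context whose size is at most the maximum in-degree of $G$.*

4.2. **Only sinks have this property.** We consider two conditions on an edge $v\to c$.

* **(C1)** The product $\epsilon_v\epsilon_c$ is not almost surely an affine function of $\epsilon_v$ and $\epsilon_c$.
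* **(C2)** If $B\subseteq V\setminus\{v,c\}$ and $q_c(B+v)>q_c(B)$, then the ratio $(1-q_v(B)s_v)/(1-q_c(B)s_c)$ is not almost surely constant.

Condition (C1) holds for $\epsilon_v=\lambda_vT$ when the support of $T$ has at least three points. It holds for $\epsilon_v=1-e^{-\lambda_vT}$ when there are at least four, since a nonzero sum of four real exponentials has at most three zeros.

Condition (C2) is vacuous if causes never lower the probability of their effects. This covers every gate built from conjunctions and disjunctions. For other tables, including exclusive gates, it excludes only exact coincidences: under (C1), at most one value of $q_c(B)$ violates it for a given $q_v(B)$.

**Lemma 1** (Conditions for rigidity)**.** *(a) An HPN whose edges satisfy (C1) and (C2) is rigid. (b) Fix $G$ and a noise law under which $\epsilon_v$ is nonconstant whenever $v$ has a child. Then Lebesgue-almost every choice of tables gives a rigid HPN.*

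4.3. **A few other events replace knowledge of the noise.** We cannot observe $O_v(B)$, and a few binary events cannot tell us a patient's noise level. They can nevertheless certify an identity between odds, provided that they share sources of noise with $v$.

**Definition 3** (Redundant noise)**.** *The noise is $(d,N)$-redundant in $P\subseteq V$ if, for each $v\in V$, there is a linear space $\mathcal L_v$ of random variables with these properties:*

* *it contains $1$ and $\epsilon_v$, and has dimension at most $d+1$;*
* *for every proper subspace $\mathcal M\subset\mathcal L_v$ containing $1$, at least $N$ events $w\in P$ have $\epsilon_w\in\mathcal L_v\setminus\mathcal M$.*

For example, let $\epsilon_v=\langle\lambda_v,T\rangle$, where $T\in\mathbb R^d$ lists a patient's exposures to $d$ mutational processes. If any $d$ of the vectors $\lambda_w$, $w\in P$, are linearly independent and $|P|\ge N+d-1$, the noise is $(d,N)$-redundant for every law of $T$. Constant noise is always redundant.

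**Theorem 1** (Exact identification)**.** *Let two HPNs on $V$, with graphs $G$ and $G'$, have the same genotype distribution, and let the first be rigid. Assume one of the following.*

1. *A set $P$ consists of passengers in both graphs, and both noise vectors are $(d,\,d(d+3))$-redundant in $P$.*
2. *Both graphs have in-degree at most $k$ and moral degree at most $\Delta$, and both noise vectors are $(d,N)$-redundant in $V$, where $N=(k+1+d(d+3))(2\Delta+1)$.*

*Then $G=G'$, each table $q_v$ is a constant multiple of $q'_v$, and the two networks have the same distribution under every intervention.*

The second network need not be rigid, and the two noise laws need not be related. The first case places no restriction on the graph outside $P$.

**Corollary 1** (Gene and patient factors)**.** *Consider HPNs with $\epsilon_v=\lambda_vT$, where the $\lambda_v>0$ and the law of $T$ are unknown. Suppose the true network satisfies (C2) and the support of its $T$ has at least three points. Its graph and all its interventional distributions are identifiable if four passengers are known. They are also identifiable, with no passengers, among networks of in-degree at most $k$ and moral degree at most $\Delta$, provided $n\ge(k+5)(2\Delta+1)$.*

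This is the case $d=1$ of Theorem 1, combined with Lemma 1(a). The proof of the theorem uses moment identities that hold for every noise law, in the spirit of functional differencing [1] and proxy methods [16]. As in [8], we decouple events by fixing their Markov blankets.

## 5. Structure Learning with Sextant

5.1. **Unknown response curves.** We now drop redundancy. Fix integers $\Delta,d\ge1$ and $0<\delta<1/2$. An HPN of moral degree at most $\Delta$ is *$\delta$-separated* if it has the following margins.

* **(M1)** We have $\epsilon_v=f_v(T)$ for a random $T\in[0,1]^d$ and $(1/\delta)$-Lipschitz functions $f_v:[0,1]^d\to[\delta,1-\delta]$. For all $t,t'$, they satisfy $\frac1n\sum_v|f_v(t)-f_v(t')|\ge\delta|t-t'|$.
* **(M2)** Every event has $q_v\ge\delta$ and $\operatorname{Var}\epsilon_v\ge\delta$. Every edge $v\to c$ has a context with $|q_c(B+v)-q_c(B)|\ge\delta$.
* **(M3)** For every edge $v\to c$, the $L^2$ distance from $\epsilon_v\epsilon_c$ to $\operatorname{span}(1,\epsilon_v,\epsilon_c)$ is at least $\delta$. Each ratio that (C2) requires to be nonconstant has variance at least $\delta$.

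The curves $f_v$ and the law of $T$ are unknown.

5.2. **Estimating relations between odds.** Define the *defect*
$$R_{v,B}(a,b)=\mathbb E\,|O_v(B)-aO_v(\emptyset)-b|.$$
Let $Y,Z\subseteq V-v$ be disjoint, with $B\subseteq Y$. For $S\in\{\emptyset,B\}$, let $O^{Y,Z}(S)$ be the odds of $X_v=1$ given $X\cap Y=S$ and $X_Z$. This is an observable function of $X_Z$. Put
$$R^{Y,Z}(a,b)=\mathbb E\,|O^{Y,Z}(B)-aO^{Y,Z}(\emptyset)-b|,$$
where the expectation uses the marginal law of $X_Z$. Let $\hat R^{Y,Z}$ be its empirical version. Our estimator is
$$\hat R_{v,B}=\min_{Y_1}\max_{Y_2}\min_{Z_1}\max_{Z_2}\hat R^{Y,Z},\qquad Y=B\cup Y_1\cup Y_2,\quad Z=Z_1\cup Z_2. \tag{1}$$
Here $Y_i\subseteq V-v$ has size at most $\Delta$, and $Z_i\subseteq V\setminus(Y+v)$ has size at most a constant $\rho$. The alternation extends the neighborhood search of [2]. It works because enlarging an adequate conditioning set does no harm.

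**Lemma 2** (Convergence of the defects)**.** *For $\tau,\Lambda>0$, there are $\rho,n_0,C$, depending only on $\Delta,d,\delta,\tau,\Lambda$, with the following property. Given $M\ge C\log(n/\zeta)$ patients from a $\delta$-separated HPN with $n\ge n_0$, with probability at least $1-\zeta$,*
$$|\hat R_{v,B}(a,b)-R_{v,B}(a,b)|\le\tau$$
*for all $v$, all $|B|\le\Delta$, and all $|a|,|b|\le\Lambda$.*

5.3. **Extracting sinks.** Like other order-based methods [7], Sextant removes one sink at a time. It keeps a set $A$ of remaining events, initially $V$, and its complement $D$. For $c\in D$, it stores estimates $\hat e_c$ of the log effects
$$e_c(u,B)=\log q_c(B+u)-\log q_c(B).$$
Put $\hat\Pi_v(B)=\exp\sum_{c\in D}\hat e_c(v,B)$. Let $\tau$ be a small constant and $\Lambda=2\delta^{-3\Delta-1}$. Use grids of mesh $\tau$ for $a\in[\delta^{2\Delta+1},\delta^{-2\Delta-1}]$ and $b\in[-\Lambda,\Lambda]$. Repeat these steps until $A$ is empty.

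1. Find $v\in A$ such that every $B\subseteq A-v$ with $|B|\le\Delta$ admits a grid value $a$ with
$$\hat R_{v,B}\big(a,\;a\hat\Pi_v(\emptyset)-\hat\Pi_v(B)\big)\le\sqrt\tau .$$
2. For each such $B$, let $(a_B,b_B)$ minimize $\hat R_{v,B}$ over the grid. For $u\in A-v$ and $B\subseteq A\setminus\{u,v\}$ with $|B|<\Delta$, set
$$\hat e_v(u,B)=\log\frac{a_B}{a_{B+u}}+\sum_{c\in D}\big[\hat e_c(u,B+v)-\hat e_c(u,B)\big]. \tag{2}$$
3. Declare $u$ a parent of $v$ if $|\hat e_v(u,B)|\ge\delta/2$ for some $B$. For a declared parent, evaluate $\hat e_v(u,B)$ from now on by intersecting $B$ with the declared parent set. For every other $u$, set it to zero. Move $v$ to $D$.

**Theorem 2** (Convergence of Sextant)**.** *There are $\tau,n_0,C$, depending only on $\Delta,d,\delta$, such that the following holds for every $\delta$-separated HPN with $n\ge n_0$. From $M\ge C\log(n/\zeta)$ patients, Sextant returns exactly $G$ with probability at least $1-\zeta$, in time $Mn^C$.*

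## 6. Results on the Necessity of the Hypotheses

6.1. **Two noise levels do not suffice for all tables.** Take $u\to v$ with $T\in\{1,2\}$, $\epsilon_u=T/4$ and $\epsilon_v=T/5$. Let $q_u=2/3$, $q_v(\emptyset)=5/6$ and $q_v(\{u\})=5/12$. For both values of $T$, we get $p(\{u\})=p(\{v\})=1/6$. Exchanging the two labels reverses the edge and preserves the distribution, however many passengers are added. So the number three in Corollary 1 is optimal.

6.2. **Condition (C2) cannot be dropped.** Give three events the same noise $1-s$, with any law, and the tables
$$q_1=2^{-1},\qquad q_2=2^{-1-x_1},\qquad q_3=2^{-1+x_1-x_2}.$$
Then
$$p(\{1\})=p(\{3\})=\frac{s^2}{4}\Big(1-\frac s2\Big),\qquad p(\{1,2\})=p(\{2,3\})=\frac s2\Big(1-\frac s2\Big)\Big(1-\frac s4\Big).$$
Exchanging events 1 and 3 reverses all three edges and preserves every patient's distribution.

6.3. **Both the graph and the noise must be restricted.** Every positive distribution factors along any ordering, with constant noise. It also arises from the empty graph with unrestricted noise: take $q_v=1$ and $\epsilon\in\{\eta,1-\eta\}^V$, and solve for the mixing weights, which are positive for small $\eta$.

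6.4. **Logarithmically many patients are necessary.** Let $n$ be even, $T$ uniform on $[0,1]$, and $f_v(t)=1/4+t/2$. For a small absolute $\delta$, every directed perfect matching carries a $\delta$-separated HPN with this noise. There are at least $(n/2)!$ such graphs and only $2^{nM}$ data sets. Success with probability $1/2$ on each graph requires $2^{nM}\ge(n/2)!/2$, so $M=\Omega(\log n)$.

## 7. Discussion and Future Work

Spontaneous events act as interventions, and differences between patients change how often these interventions occur. Our theorems show that this is enough to orient a progression network, even though neither the interventions nor their rates are observed. The predicted effect of blocking an event, which is what therapy design needs, is then also determined by cross-sectional data.

The results have limits. The noise must vary, so they complement the constant-noise theorem of [12] and do not contain it. The canonical tables are shared by all patients, and sequencing errors are not modeled. The constants in Theorem 2, including the exponent of the running time, are not explicit, and we make no claim about performance at clinical sample sizes. A practical estimator and an extension to observational noise remain open.

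## References

[1] S. Bonhomme. Functional differencing. *Econometrica*, 80(4), 2012.

[2] G. Bresler, E. Mossel, and A. Sly. Reconstruction of Markov random fields from samples: some easy observations and algorithms. arXiv:0712.1402, 2007.

[3] S. Canisius, J. Martens, and L. Wessels. A novel independence test for somatic alterations in cancer shows that biology drives mutual exclusivity but chance explains most co-occurrence. *Genome Biology*, 17:261, 2016.

[4] H. Chang and F. Taskin. Leveraging heterogeneity for identifiability: Bayesian order-based learning of multiple DAGs. arXiv:2605.15639, 2026.

[5] P. W. Cheng. From covariation to causation: a causal power theory. *Psychological Review*, 104(2), 1997.

[6] H. S. Farahani and J. Lagergren. Learning oncogenetic networks by reducing to mixed integer linear programming. *PLoS ONE*, 8(6):e65773, 2013.

[7] A. Ghoshal and J. Honorio. Learning identifiable Gaussian Bayesian networks in polynomial time and sample complexity. arXiv:1703.01196, 2017.

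[8] S. Gordon, B. Mazaheri, Y. Rabani, and L. Schulman. Causal inference despite limited global confounding via mixture models. arXiv:2112.11602, 2021.

[9] A. Gotovos, R. Burkholz, J. Quackenbush, and S. Jegelka. Scaling up continuous-time Markov chains helps resolve underspecification. *NeurIPS*, 2021.

[10] S. Guo, V. Tóth, B. Schölkopf, and F. Huszár. Causal de Finetti: on the identification of invariant causal structure in exchangeable data. *NeurIPS*, 2023.

[11] A. Hyttinen, F. Eberhardt, and P. Hoyer. Noisy-OR models with latent confounding. arXiv:1202.3735, 2012.

[12] I. Korsunsky, D. Ramazzotti, G. Caravagna, and B. Mishra. Inference of cancer progression models with biological noise. Preprint, 2014.

[13] A. Kumar, K. Shiragur, and C. Uhler. Learning mixtures of unknown causal interventions. arXiv:2411.00213, 2024.

[14] M. S. Lawrence et al. Mutational heterogeneity in cancer and the search for new cancer-associated genes. *Nature*, 499, 2013.

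[15] B. Mazaheri, S. Gordon, Y. Rabani, and L. Schulman. Causal discovery in mixtures of populations. *UAI*, 2026. arXiv:2311.07454.

[16] W. Miao, Z. Geng, and E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105(4), 2018.

[17] D. Rothenhäusler, C. Heinze, J. Peters, and N. Meinshausen. BackShift: learning causal cyclic graphs from unknown shift interventions. *NeurIPS*, 2015.

[18] P. Suppes. *A Probabilistic Theory of Causality*. North-Holland, 1970.

[19] F. Zhou, K. He, and Y. Ni. Individualized causal discovery with latent trajectory embedded Bayesian networks. *Biometrics*, 2023.

[20] J. Zou, W. Li, and W. Lin. Using heteroscedasticity for causal discovery under hidden confounding. arXiv:2610.21219, 2026.

## Supplementary Material

Equalities between random variables hold almost surely. A polynomial is *multi-affine* if it has degree at most one in each variable. The word "last" refers to a fixed topological order of $G$.

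### A. Formulas for the odds

Put $\ell_v(B)=1/q_v(B)-s_v>0$. The factor of an event $v$ in $p(B)$ is $q_v(B)s_v$ if $v\notin B$, and $q_v(B)\ell_v(B)$ otherwise. Hence
$$O_v(B)=\Pi_v(B)\,\frac{\ell_v(B)}{s_v}\prod_{c\in B}\frac{\ell_c(B+v)}{\ell_c(B)},\qquad \Pi_v(B)=\prod_{c\ne v}\frac{q_c(B+v)}{q_c(B)}. \tag{3}$$
Only children of $v$ contribute to the products, and $O_v(B)$ depends on $B$ only through $B\cap Mb(v)$. We use three consequences.

If $B$ contains no child of $v$, then
$$q_v(B)\Big(1+\frac{O_v(B)}{\Pi_v(B)}\Big)=\frac1{s_v}. \tag{4}$$

If $c$ is the last child of $v$ in $B$ and $B'=B-c$, then $c$ is a parent neither of $v$ nor of another child of $v$ in $B$. So
$$\frac{O_v(B)}{\Pi_v(B)}=\frac{O_v(B')}{\Pi_v(B')}\cdot\frac{\ell_c(B'+v)}{\ell_c(B')}. \tag{5}$$

Let $A$ be ancestral and $D=V\setminus A$, and write $O^A_v$ for the odds in the subnetwork on $A$. For $v\in A$ and $B\subseteq A-v$,
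$$O_v(B)=\Pi^D_v(B)\,O^A_v(B),\qquad \Pi_v^D(B)=\prod_{c\in D}\frac{q_c(B+v)}{q_c(B)}. \tag{6}$$

### B. Proof of Lemma 1

Work in an ancestral subnetwork, fix an event $v$ with a child, and drop the subscript from $O_v$ and $\Pi_v$. Let $k$ be the maximum in-degree of $G$.

**Part (a).** We use (C1) and (C2) only on edges leaving $v$. By (C1), $s_v$ is nonconstant.

Suppose every context of size at most $k$ is regular, so that $1+O(B)=a_B(1+O(\emptyset))$ for constants $a_B$. Since $s_vO(\emptyset)=\Pi(\emptyset)\ell_v(\emptyset)$, there are constants $\alpha_B,\beta_B$ with
$$s_vO(B)=\alpha_B-\beta_Bs_v,\qquad 1-\beta_B=a_B(1-\Pi(\emptyset)). \tag{7}$$

*Step 1: $\beta_B=\Pi(B)$ for $|B|\le k$.* If $B$ contains no child of $v$, this follows from (3). Otherwise, (5) gives
$$\frac{\alpha_B-\beta_Bs_v}{\Pi(B)}\,\ell_c(B')=\frac{\alpha_{B'}-\beta_{B'}s_v}{\Pi(B')}\,\ell_c(B'+v). \tag{8}$$
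By (C1), the coefficients of $s_vs_c$ on the two sides agree. Thus $\beta_B/\Pi(B)=\beta_{B'}/\Pi(B')$, and induction on $|B|$ proves the claim.

*Step 2: $\Pi(B)=1$ for $|B|\le k$.* Let $c$ be the last of all children of $v$. Choose $B'\subseteq Pa(c)-v$ with $q_c(B'+v)\ne q_c(B')$, and put $B=B'+c$, so that $|B|\le k$.

No child of $v$ has $c$ as a parent, so $\Pi(B)=\Pi(B')$. By (5), $O(B)\ne O(B')$, and hence $a_B\ne a_{B'}$. But (7) and Step 1 give
$$a_B(1-\Pi(\emptyset))=a_{B'}(1-\Pi(\emptyset)).$$
Therefore $\Pi(\emptyset)=1$. Applying (7) and Step 1 again proves the claim.

*Step 3: (C2) fails.* Say that a child $c$ is *affected* in $B'$ if $q_c(B'+v)\ne q_c(B')$. Take a context $B'$ of minimum size in which some child is affected. By minimality, $B'\subseteq Pa(c)-v$ for every affected $c$. So $|B'|<k$, and no affected child lies in $B'$. By (3) and Step 2, $s_vO(B')=\ell_v(B')$.

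Since $\Pi(B')=1$, some affected child $c$ has $q_c(B'+v)>q_c(B')$. Put $B=B'+c$, in which $c$ is the last child of $v$. As $\beta_B=1$, we have $s_vO(B)=\ell_v(B')+x$ for a constant $x$. Also $\ell_c(B'+v)=\ell_c(B')+y$ for a constant $y\neq0$. Equation (8) reduces to
$$x\,\ell_c(B')=y\,\ell_v(B').$$
So $\ell_v(B')/\ell_c(B')$ is constant, contrary to (C2).

**Part (b).** Let $c$ be the last child of $v$. Write $q=q_c(\emptyset)$, $\theta=q_c(\{v\})/q$, $\omega=\Pi(\emptyset)/\theta$ and $o=\ell_v(\emptyset)/s_v$. Neither $\omega$ nor $o$ involves the table of $c$. By (3),
$$\frac{1+O(\{c\})}{1+O(\emptyset)}=\frac{1+\omega o\,(1-\theta qs_c)/(1-qs_c)}{1+\theta\omega o}.$$

Fix two points of $(0,1)^V$ in the support of the noise, with different values of $s_v$. If $\{c\}$ is regular, continuity forces the displayed ratio to agree at these points. This is a rational equation in the table entries.

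The equation is not an identity. As $q\to0$ with $\theta\ne1$ fixed, the ratio tends to $(1+\omega o)/(1+\theta\omega o)$, which is injective in $o$ and hence in $s_v$. So $\{c\}$ is irregular outside a null set of tables. Taking the finite union over subnetworks and events finishes the proof. □

### C. Proof of Theorem 1

Primes now refer to the second network. A set $W$ *represents* $z$ in a network if $s_z$ is an affine function of $(s_w)_{w\in W}$ there.

**Lemma 3** (Transfer of an identity)**.** *Let two HPNs have the same genotype distribution, and let $B\subseteq V-v$ contain no child of $v$ in $G'$. Assume the following.*

* *There is a set $J$ with $v\in J\subseteq B+v$ such that $O_v(B)$ is a ratio of multi-affine polynomials in $(s_z)_{z\in J}$, with positive denominator.*
* *There is a set $W$, disjoint from $B+v$, no member of which is adjacent to a member of $W\cup(B+v)$ in either moral graph.*
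* *The set $W$ is a disjoint union of a set $W_0$ representing $v$ in the second network and sets $W_z$, for $z\in J\cup W_0$, representing $z$ in the first.*

*Then*
$$q'_v(B)\Big(1+\frac{O_v(B)}{\Pi'_v(B)}\Big)=q'_v(\emptyset)\Big(1+\frac{O_v(\emptyset)}{\Pi'_v(\emptyset)}\Big). \tag{9}$$

*Proof.* Put $r_w=O_w(\emptyset)$ and $r_U=\prod_{w\in U}r_w$. Non-adjacency gives, in both networks,
$$p(S\cup U)=p(S)\,r_U\qquad(S\subseteq B+v,\ U\subseteq W). \tag{10}$$

Define affine functions with positive coefficients,
$$h_w(x)=q'_w(\emptyset)\Big(1+\frac{x}{\Pi'_w(\emptyset)}\Big),\qquad H_S(x)=q'_v(S)\Big(1+\frac{x}{\Pi'_v(S)}\Big),\quad S\in\{\emptyset,B\}.$$
By (4), $h_w(r'_w)=1/s'_w$ and $H_S(O'_v(S))=1/s'_v$. Write $s'_v=c_0+\sum_{w\in W_0}c_ws'_w$, and define
$$L(x)=\prod_{w\in W_0}h_w(x_w),\qquad K(x)=L(x)\Big(c_0+\sum_{w\in W_0}\frac{c_w}{h_w(x_w)}\Big).$$
Both are multi-affine polynomials. Set
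$$\Phi_S=H_S(O_v(S))\,K(r)-L(r).$$
The same expression, evaluated at $O'_v(S)$ and $r'$, vanishes.

Let $W_*=W\setminus W_0$ and $U\subseteq W_*$. By (10), $p(S)r_U\Phi_S$ is a linear combination of values of $p$ with constant coefficients. The same combination of values of $p'$ is zero. Since $\mathbb Ep=\mathbb Ep'$, we obtain
$$\mathbb E[p(S)\,r_U\,\Phi_S]=0\qquad\text{for all }U\subseteq W_*. \tag{11}$$

From here on we work in the first network. By (4), $r_w$ and $1/s_w$ are affine functions of each other. Clearing denominators therefore gives $\Phi_S=F_S/g_S$, where $g_S>0$ and $F_S$ is multi-affine in $(s_z)_{z\in J\cup W_0}$.

Replace each such $s_z$ by its representation in $W_z$. These sets are disjoint, so $F_S$ is also multi-affine in $(s_w)_{w\in W_*}$. It follows that $F_S/\prod_{w\in W_*}s_w$ is multi-affine in the variables $1/s_w$, and hence is a linear combination of the $r_U$ with $U\subseteq W_*$. Taking this combination of the equations (11) gives
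$$\mathbb E\left[\frac{p(S)\,F_S^2}{g_S\prod_{w\in W_*}s_w}\right]=0.$$
Thus $\Phi_S=0$ for both values of $S$. That is,
$$H_B(O_v(B))K(r)=L(r)=H_\emptyset(O_v(\emptyset))K(r).$$
Since $L(r)>0$, we have $K(r)\ne0$, and (9) follows. □

**The sets $W$ exist.** In case 1 of the theorem, let $k$ be the larger of the two maximum in-degrees, and assume that $B+v$ avoids $P$. We claim that, in either case, a set $W$ as in Lemma 3 exists whenever $|B|\le k$ and $|J|\le2$.

To represent $z$, start with the constants and repeatedly choose an event whose noise lies in $\mathcal L_z$ but outside the current span. This takes at most $d$ choices. Construct $W_0$ in this way in the second network, and then the at most $d+2$ sets $W_z$ in the first. There are at most $d(d+3)$ choices in all.

In case 1, each choice must avoid only the earlier choices, of which there are fewer than $d(d+3)$. In case 2, it must avoid $B+v$, the earlier choices, and their neighbors in two moral graphs. These number fewer than $N$. Redundancy supplies a valid choice each time.

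**The graphs and tables agree.** We maintain a set $A$, ancestral in both graphs, such that $q_c/q'_c$ is constant for all $c\in D=V\setminus A$. Start with $D=P$ in case 1 and $D=\emptyset$ in case 2.

Let $v$ be a sink of $G'[A]$. All its children in $G'$ lie in $D$, so $\Pi'_v(B)=\Pi^D_v(B)$ for $B\subseteq A-v$. By (6), equation (9) becomes
$$q'_v(B)\big(1+O^A_v(B)\big)=q'_v(\emptyset)\big(1+O^A_v(\emptyset)\big). \tag{12}$$
This holds whenever $|B|\le k$ and $O_v^A(B)$ has the form required in Lemma 3 with $|J|\le2$.

Suppose $v$ has a child in $G[A]$. By rigidity, a smallest irregular context $B$ in this subnetwork has $|B|\le k$. If $B$ contains no child of $v$, then (3) allows $J=\{v\}$. Otherwise, let $c$ be the last child of $v$ in $B$. The context $B-c$ is regular, so $s_vO^A_v(B-c)$ is affine in $s_v$, and (5) allows $J=\{v,c\}$. In both cases (12) shows that $B$ is regular, a contradiction.

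So $v$ is also a sink of $G[A]$, and $1+O_v^A(B)=1/(q_v(B)s_v)$. Now (12) applies with $J=\{v\}$ to every $B\subseteq A-v$ of size at most $k$. It gives $q_v(B)=\kappa_vq'_v(B)$ for a constant $\kappa_v>0$.

Both tables are multi-affine polynomials of degree at most $k$ in the indicators of $A-v$. Such a polynomial is determined by its values on sets of size at most $k$. Hence $q_v=\kappa_vq'_v$, and we may move $v$ to $D$. When $A$ is empty, all tables are proportional, so the parent sets agree.

**The interventions agree.** For $U\subseteq V$, summing out events in reverse topological order gives
$$\mathbb E\prod_{v\in U}\frac{1-X_v}{q_v(X)}=\mathbb E\prod_{v\in U}s_v .$$
Computed in the second network, the left side equals $\mathbb E\prod_{v\in U}(s'_v/\kappa_v)$. Thus every multi-affine polynomial has the same expectation at $(s_v)$ and at $(s'_v/\kappa_v)$.

An interventional probability is the expectation of a product of factors $q_vs_v$ or $1-q_vs_v$, with at most one factor per event. Since $q'_vs'_v=q_v\,(s'_v/\kappa_v)$, it is the same in both networks. □

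### D. Proof of Lemma 2

**A bounded set of events estimates $T$.** We first show that, for each $\eta>0$, there are $\rho$ and $n_0$ with the following property. If $n\ge n_0$ and $|Q|\le3\Delta+1$, then some $Z^*\subseteq V\setminus Q$ with $|Z^*|\le\rho$ admits a function $\hat T(X_{Z^*})\in[0,1]^d$ with $\mathbb E|\hat T-T|\le\eta$. This set is used only in the analysis.

Fix $\xi>0$ and an integer $h$. By the Arzelà–Ascoli theorem, the admissible curves can be divided into $m=m(\xi,d,\delta)$ classes of uniform diameter at most $\xi$. Call an event *usable* if neither it nor any of its parents lies in $Q$. At most $|Q|(\Delta+1)$ events are unusable. From each class with at least $h$ usable events, select $h$ of them. Let $Z^*$ consist of the selected events and their parents, so that $|Z^*|\le mh(\Delta+1)$.

Given $T$, the variables $(1-X_w)/q_w(X)-s_w$, in topological order, are martingale differences with variance at most $\delta^{-2}$. For an event $u$, let $\hat s_u$ be the average of $(1-X_w)/q_w(X)$ over the selected events in its class. Then
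$$\mathbb E|\hat s_u-s_u|\le\xi+\frac1{\delta\sqrt h}.$$
At most $mh+|Q|(\Delta+1)$ events belong to classes with no selection. For these, put $\hat s_u=0$.

Let $\hat T$ minimize $\sum_u|\hat s_u-1+f_u(t)|$ over $t$. By (M1) and the triangle inequality,
$$\delta\,\mathbb E|\hat T-T|\le\frac2n\sum_u\mathbb E|\hat s_u-s_u|\le2\Big(\xi+\frac1{\delta\sqrt h}+\frac{mh+|Q|(\Delta+1)}n\Big).$$
Choosing $\xi$, $h$ and $n_0$ in that order proves the assertion.

**Adequate conditioning sets give the correct defect.** Call $(Y,Z)$ *adequate* if $Y\supseteq B\cup Mb(v)$ and $Z$ contains the set $Z^*$ constructed for $Q=Y+v$. Put
$$\varphi_S(T)=\frac{O_v(S)}{1+O_v(S)}.$$
By (3), $\varphi_S$ has a Lipschitz constant depending only on $\Delta$ and $\delta$. Also by (3), given $T$ and all other events, each event takes each value with probability at least some $\nu=\nu(\Delta,\delta)>0$. The chain rule then gives
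$$\psi:=\mathcal P(X\cap Y=S\mid T,X_Z)\in[\nu^{3\Delta},1],$$
whatever the size of $Z$.

For an adequate pair, $Y$ contains the Markov blanket, so
$$\mathcal P(X_v=1\mid X\cap Y=S,X_Z)=\frac{\mathbb E[\psi\,\varphi_S(T)\mid X_Z]}{\mathbb E[\psi\mid X_Z]}.$$
This differs from $\varphi_S(\hat T)$ by at most
$$\nu^{-3\Delta}\,\mathbb E\big[\,|\varphi_S(T)-\varphi_S(\hat T)|\;\big|\;X_Z\big].$$
All these probabilities lie in $[\nu,1-\nu]$, where passing to odds is Lipschitz. Taking expectations gives $\mathbb E|O^{Y,Z}(S)-O_v(S)|\le C_1\eta$, with $C_1$ depending only on $\Delta$ and $\delta$. Choose $\eta$ so that $(1+\Lambda)C_1\eta\le\tau/2$. Then $|R^{Y,Z}-R_{v,B}|\le\tau/2$ for every adequate pair.

**Sampling and alternation.** Each $R^{Y,Z}$ is a function of a marginal table on at most $j=3\Delta+1+2\rho$ events, whose entries are at least $\nu^j$. This function is Lipschitz on tables with entries at least $\nu^j/2$, uniformly for $|a|,|b|\le\Lambda$. There are $O(n^j)$ entries in all. Hoeffding's inequality and a union bound show that $M\ge C\log(n/\zeta)$ gives $|\hat R^{Y,Z}-R^{Y,Z}|\le\tau/2$ simultaneously, with probability at least $1-\zeta$.

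In (1), the choices $Y_1=Mb(v)$ and $Z_1=Z^*$ make the pair adequate whatever $Y_2$ and $Z_2$ are. So $\hat R_{v,B}\le R_{v,B}+\tau$. Likewise, the choices $Y_2=Mb(v)$ and $Z_2=Z^*$ give $\hat R_{v,B}\ge R_{v,B}-\tau$. □

### E. Proof of Theorem 2

Implicit constants in this section depend only on $\Delta$ and $\delta$.

**Rigidity holds with a uniform gap.** We claim that there is $\gamma=\gamma(\Delta,\delta)>0$ with the following property. Whenever $A$ is ancestral and $v$ has a child in $A$, some $B\subseteq A-v$ with $|B|\le\Delta$ satisfies
$$\min_{a\in\mathbb R}\ \mathbb E\,\big|1+O^A_v(B)-a(1+O^A_v(\emptyset))\big|\ge\gamma. \tag{13}$$

Keep only $v$ and its Markov blanket in $G[A]$. Retain the tables of $v$ and its children, and give the other retained events the constant table $1$. By (3), this preserves the odds of $v$. The resulting network has at most $\Delta+1$ events, tables in $[\delta,1]$, and noise in $[\delta,1-\delta]$. It satisfies (M2), and it satisfies (M3) on edges leaving $v$.

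Networks with these properties form a compact set. There are finitely many graphs, the noise laws carry the weak topology, and the margins are closed conditions. In particular, if $q_c(B+v)>q_c(B)$ holds in a limit, it holds eventually along the sequence, so the variance bound passes to the limit.

The left side of (13) is continuous on this set, because the odds are bounded and the minimum can be restricted to a fixed bounded interval. Its maximum over $B$ is positive by the proof of Lemma 1(a), which uses only edges leaving $v$. Compactness gives $\gamma$.

**The induction.** Assume the conclusion of Lemma 2. For a constant $C_0$ fixed below, we maintain three statements.

* The set $A$ is ancestral.
* The declared parents of the events in $D$ are correct.
* If $c$ is the $j$th child of $u$ to enter $D$, then $\hat e_c(u,\cdot)$ has error at most $3^{j-1}C_0\tau$.

An event has at most $\Delta$ children, so these imply $\hat\Pi_v(B)=\Pi_v^D(B)+O(\tau)$. Also $\delta^\Delta\le\Pi_v^D(B)\le\delta^{-\Delta}$. For small $\tau$, all arguments used in step 1 therefore lie in $[-\Lambda,\Lambda]$.

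*Step 1 selects a sink.* If $v$ is a sink of $G[A]$, then (4) gives
$$O_v(B)=a^*_BO_v(\emptyset)+b^*_B,$$
where
$$a^*_B=\frac{\Pi^D_v(B)\,q_v(\emptyset)}{\Pi^D_v(\emptyset)\,q_v(B)},\qquad b^*_B=a^*_B\Pi^D_v(\emptyset)-\Pi^D_v(B). \tag{14}$$
These values lie within the ranges of the grids. The grid value nearest to $a_B^*$ has estimated defect $O(\tau)\le\sqrt\tau$, so $v$ passes.

If $v$ has a child in $A$, take $B$ from (13). By (6), for every $a$,
$$R_{v,B}\big(a,\;a\Pi^D_v(\emptyset)-\Pi^D_v(B)\big)\ge\delta^\Delta\gamma .$$
The estimated defect is at least $\delta^\Delta\gamma-O(\tau)>\sqrt\tau$, so $v$ fails.

*Step 2 estimates the effects.* The minimizer $(a_B,b_B)$ has true defect $O(\tau)$, that is,
$$\mathbb E\,\big|(a^*_B-a_B)O_v(\emptyset)+b^*_B-b_B\big|=O(\tau).$$
By (3) and (M2), $O_v(\emptyset)$ is bounded and its variance is bounded away from zero. Its $L^1$ distance from the constants is therefore bounded away from zero. Hence $|\log a_B-\log a^*_B|\le C_0\tau/2$ for a constant $C_0$ that does not depend on earlier estimates.

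Taking logarithms in (14) shows that (2) holds exactly with $a^*$ and $e$ in place of $a$ and $\hat e$. If $u$ has $j$ children in $D$, the error in $\hat e_v(u,B)$ is thus at most
$$C_0\tau+2\sum_{i=1}^j3^{i-1}C_0\tau=3^jC_0\tau .$$
Errors accumulate only over the children of a single event, so they do not grow with the depth of the network.

*Step 3 finds the parents.* If $u$ is not a parent of $v$, then $e_v(u,\cdot)=0$. If it is a parent, then (M2) and $q_v\le1$ give a context $B\subseteq Pa(v)-u$ with $|e_v(u,B)|\ge\delta$. For $3^\Delta C_0\tau<\delta/2$, the threshold separates these cases. This completes the induction.

Finally, fix $\tau$ small enough for the inequalities above, and take $\rho$, $n_0$ and the sample size from Lemma 2. The algorithm makes $n$ passes and enumerates only grids and subsets of bounded size. Its running time is therefore $Mn^C$. □
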